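\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\err}{\mathcal{E}}

\title{Linearization of Adversarial Training for Wide DNNs:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training (AT) fits a deep neural network (DNN) to inputs that an attacker keeps recomputing, so its dynamics has one flow nested inside another. \citet{fu2024} proved that, as the widths grow, an adversarially trained DNN agrees with a linearized DNN on every finite time interval. Their argument is a long analysis of two kernels along the nested flows. This paper gives a short, self-contained proof. We observe that the linearized dynamics is \emph{exactly} AT for the Taylor expansion of the network taken \emph{jointly} in parameter and input. One induction over the layers shows that this expansion is accurate on any fixed ball, and the standard comparison of two differential equations, used twice, gives the theorem. The only probabilistic tool is Markov's inequality. The proof also removes the original boundedness assumption on the training trajectory, gives a finite-width error bound, and extends to networks of equal widths.
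\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can alter the prediction of a deep neural network (DNN) \citep{szegedy2014}. A standard remedy is \emph{adversarial training} (AT), in which the current network is attacked and then updated on the attacked data \citep{madry2018}. To study how robustness evolves in this process, \citet{fu2024} model both the attack and the update by gradient flows. Their main result (Theorem~2 in their paper) says that a wide multilayer perceptron trained in this way is asymptotically equal to a linearized DNN driven by two fixed kernels.

The original proof follows these kernels along the trajectory. It differentiates the adversarial examples with respect to training time, controls weights and activations together through a nonlinear Gr\"onwall inequality, and uses the Gaussian process and kernel limits at initialization. Apart from these limits, it takes twelve lemmas, four claims and two intermediate theorems. It also assumes that certain integrals of the loss gradient and of its time derivative stay bounded along the unknown trajectory. This raises a question: \emph{Can one prove the theorem without following the layers of the network through training?}

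One can. The key step is to regard the input as one more block of parameters. Expanding the network to first order in both blocks gives an affine model, and AT for this model is exactly the linearized dynamics. We are thus comparing one algorithm on two models. It suffices to show that the models and their Jacobians are close on a fixed ball, a statement that involves no dynamics.

The order of limits in the theorem makes this statement easy. The widths tend to infinity one at a time, starting with the input dimension, so each layer has far more inputs than outputs. Its normalized weight matrix then has bounded norm and \emph{short columns}. Short columns suppress the one term through which the curvature of the activation enters.

In summary, this paper contributes:
(1) a proof of the linearization theorem from three elementary lemmas, with no kernel limit, Gaussian process limit or random matrix theorem;
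(2) a stronger statement, which has a finite-width rate and no assumption on the trajectory;
(3) a short supplement, not needed for the original theorem, that covers widths growing at the same rate.

\section{Related Works}

\textbf{Linearization in the parameter.}
\citet{jacot2018} introduce the neural tangent kernel (NTK) and the sequential width limit, and \citet{lee2019} show that wide networks follow their linearizations in standard training. \citet{chizat2019} compare a gradient flow with its linearized flow over a finite horizon for general smooth models. Our treatment of the dynamics is a nested version of their comparison.

The closest precedents for our estimate on the network are due to Liu, Zhu and Belkin. \citet{liu2020} show that near-linearity holds on a whole ball, independently of training, and obtain it from an $\ell_\infty$--$\ell_1$ H\"older inequality. We use both ideas. \citet{liu2022} argue by forward induction in the sequential limit, as we do. They work with injective activations, the level sets of neurons and the asymptotic orthogonality of their normals, where we use one product-rule identity. \citet{zhu2022} treat polynomially related widths through matrix Gaussian series, and \citet{plenk2026} apply Hessian bounds on a ball to classification losses. All these results keep the input fixed.

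\textbf{Linearization in the input.}
\citet{daniely2020} use decreasing widths to show that gradient flow finds adversarial examples for random ReLU networks. \citet{bartlett2021} and \citet{montanari2022} extend this vulnerability to other widths and activations, with local linearity in the input as the mechanism. \citet{wang2022} obtain it for two-layer networks whose weights stay near initialization. These works study attacks and do not describe the trajectory of AT.

\textbf{Adversarial training of wide networks.}
\citet{gao2019} use NTK methods to bound the robust training loss reached by AT. The model and the theorem studied here are those of \citet{fu2024}, and we know of no earlier proof other than theirs.

\section{Preliminaries}

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, $\partial$ for a Jacobian, and $e_j$ for a coordinate vector. A tuple of weights, biases and inputs is treated as one long Euclidean vector.

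\textbf{Network.}
Fix a depth $L\ge1$ and an output dimension $n_{L+1}=c$. For an input $x\in\R^{n_0}$ and hidden widths $n_1,\dots,n_L$, set
\begin{equation}\label{eq:net}
h^{(0)}=x,\qquad
h^{(l+1)}=\frac{1}{\sqrt{n_l}}\,W^{(l+1)}\phi_l(h^{(l)})+b^{(l+1)}\in\R^{n_{l+1}}\quad(0\le l\le L).
\end{equation}
Here $\phi_0$ is the identity and $\phi_1=\dots=\phi_L=\phi$ is the activation, applied entrywise. The network is $f(\theta,x)=h^{(L+1)}$, where $\theta$ collects all weights and biases. The initial parameter $\theta_0$ has independent entries, with law $\mathcal N(0,\sigma_W^2)$ for weights and $\mathcal N(0,\sigma_b^2)$ for biases. We write $f_t=f(\theta_t,\cdot)$. The two kernels at initialization are
\[
\hat\Theta_{\theta,0}(x,x')=\partial_\theta f_0(x)\,\partial_\theta f_0(x')^T,\qquad
\hat\Theta_{x,0}(x,x')=\partial_x f_0(x)\,\partial_x f_0(x')^T .
\]

\textbf{Data and loss.}
There are $M$ training inputs $x_1,\dots,x_M$ with fixed labels $y_1,\dots,y_M$, and an arbitrary test input $x=x_{M+1}$. As $n_0$ grows, the inputs keep the usual normalization $\|x_i\|\le K\sqrt{n_0}$ for a constant $K\ge1$. This is part of the setting of \citet{fu2024}, whose proof uses finite limits of $x^Tx'/n_0$ (see their Lemma~B.1). For a loss $\mathcal L$, we let $g_i(p)=\nabla_p\mathcal L(p,y_i)$ for $p\in\R^c$.

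\section{Linearizing Adversarial Training of Wide DNNs}

This section recalls the two dynamics, puts them in a common form, and states the results.

\subsection{The Two Dynamics}

The following model is from Section~4.2 of \citet{fu2024}. Fix a training horizon $T>0$, an attack duration $S>0$, and attack learning rates $\eta_1(t),\dots,\eta_M(t)$.

\textbf{The wide DNN.}
At training time $t$, each input is attacked for $s\in[0,S]$, and the parameter descends the loss at the attacked inputs:
\begin{align}
\partial_s x_{i,t,s}&=\eta_i(t)\,\partial_x f_t(x_{i,t,s})^T g_i\big(f_t(x_{i,t,s})\big),\qquad x_{i,t,0}=x_i,\label{eq:attack}\\
\partial_t\theta_t&=-\sum_{i=1}^M\partial_\theta f_t(x_{i,t,S})^T g_i\big(f_t(x_{i,t,S})\big).\label{eq:train}
\end{align}

\textbf{The linearized DNN.}
This is $f^{\lin}_t(x)=f_0(x)+\partial_\theta f_0(x)(\theta^{\lin}_t-\theta_0)$, where $\theta_0^{\lin}=\theta_0$ and
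\begin{align}
\partial_s p_{i,t,s}&=\eta_i(t)\,\hat\Theta_{x,0}(x_i,x_i)\,g_i(p_{i,t,s}),\qquad p_{i,t,0}=f^{\lin}_t(x_i),\label{eq:linattack}\\
\partial_t\theta^{\lin}_t&=-\sum_{i=1}^M\partial_\theta f_0(x_i)^T g_i(p_{i,t,S}).\label{eq:lintrain}
\end{align}
These are Eqs.~(17) and (14) of \citet{fu2024}, who denote the attacked output $p_{i,t,s}$ by $f^{\lin}_t(x^{\lin}_{i,t,s})$.

\subsection{Joint Linearization in Parameter and Input}\label{sec:joint}

Let $z=(w,u)$ consist of a parameter displacement $w$ and an input displacement $u$. For $1\le i\le M+1$, define
\[
F_i(z)=f(\theta_0+w,\,x_i+u),\qquad \bar F_i(z)=F_i(0)+\partial F_i(0)\,z .
\]
For $i\le M$, let $\ell_i(z)=\mathcal L(F_i(z),y_i)$ and $\bar\ell_i(z)=\mathcal L(\bar F_i(z),y_i)$. Define the endpoint of the attack and the training field by
\begin{equation}\label{eq:UV}
\begin{aligned}
U_i(t,w)&=u_S,\quad\text{where }\ \partial_su_s=\eta_i(t)\nabla_u\ell_i(w,u_s),\quad u_0=0,\\
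V(t,w)&=-\sum_{i=1}^M(\nabla_w\ell_i)\big(w,U_i(t,w)\big).
\end{aligned}
\end{equation}
Define $\bar U_i$ and $\bar V$ in the same way from $\bar\ell_i$. Then $w_t=\theta_t-\theta_0$ and $\bar w_t=\theta^{\lin}_t-\theta_0$ satisfy
\begin{equation}\label{eq:two}
\partial_tw_t=V(t,w_t),\qquad \partial_t\bar w_t=\bar V(t,\bar w_t),\qquad w_0=\bar w_0=0 .
\end{equation}
The first equation restates Eqs.~\eqref{eq:attack} and \eqref{eq:train}. For the second, let $\bar u_s$ be the attack on $\bar\ell_i$ at $\bar w_t$, and put $p_s=\bar F_i(\bar w_t,\bar u_s)$. Then $p_0=f_t^{\lin}(x_i)$ and
\[
\partial_sp_s=\partial_xf_0(x_i)\,\partial_s\bar u_s=\eta_i(t)\,\partial_xf_0(x_i)\,\partial_xf_0(x_i)^Tg_i(p_s).
\]
This is Eq.~\eqref{eq:linattack}, whose solution is unique under Assumption~\ref{ass:loss} below. Hence $p_S=p_{i,t,S}$, and $\bar V(t,\bar w_t)$ is the right side of Eq.~\eqref{eq:lintrain}.

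\subsection{Equivalence at Large Width}

\begin{assumption}\label{ass:act}
The activation $\phi$ is differentiable, and both $\phi$ and $\phi'$ are $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:lr}
Each $\eta_i$ is continuous on $[0,T]$.
\end{assumption}

\begin{assumption}\label{ass:loss}
Each loss gradient $g_i$ is $K$-Lipschitz.
\end{assumption}

These follow from Assumptions~1, 3 and 4 of \citet{fu2024}, respectively. Their Assumption~2, on the trajectory, is not needed.

The dynamics are well defined. Indeed, $\nabla\ell_i$ is locally Lipschitz, and $\nabla_u\ell_i(w,\cdot)$ grows at most linearly because $F_i(w,\cdot)$ is Lipschitz. So $U_i$ and $V$ are defined everywhere, continuous, and locally Lipschitz in $w$. The same holds for $\bar U_i$ and $\bar V$, and the equations in \eqref{eq:two} have unique maximal solutions. Put
\[
\err=\sup_{t\in[0,T]}\|f_t(x)-f^{\lin}_t(x)\|,
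\]
with $\err=\infty$ if either solution fails to exist on $[0,T]$.

\begin{theorem}[Linearization of AT]\label{thm:main}
Under Assumptions~\ref{ass:act}--\ref{ass:loss}, let
\[
\gamma=\max_{0\le l\le L}\big(n_{l+1}^2/n_l\big)^{1/4}.
\]
For each $\delta>0$ there are $C,\gamma_0>0$, independent of $n_0,\dots,n_L$, such that
\begin{equation}\label{eq:rate}
\mathbb P(\err\le C\gamma)\ge1-\delta\qquad\text{whenever }\gamma\le\gamma_0 .
\end{equation}
In particular, $\err$ tends to zero in probability in the sequential limit: for each $\varepsilon>0$,
\begin{equation}\label{eq:seq}
\lim_{n_L\to\infty}\ \limsup_{n_{L-1}\to\infty}\cdots\limsup_{n_0\to\infty}\ \mathbb P(\err>\varepsilon)=0 .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{remark}
Eq.~\eqref{eq:seq} is Theorem~2 of \citet{fu2024}, with the same order of limits. The additional lower bound $\min_l n_l\ge\tilde n$ in their statement holds eventually in this limit, for every $\tilde n$. Neither $S$, $T$ nor the rates $\eta_i$ need to be small.
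\end{remark}

With one more moment computation, the argument also covers widths that grow together, such as $n_0=\dots=n_L$.

\begin{theorem}[Comparable widths]\label{thm:comp}
Under Assumptions~\ref{ass:act}--\ref{ass:loss}, for each $\kappa\ge1$ and $\delta>0$ there are $C,N$, independent of the widths, such that $\mathbb P(\err\le Cn_L^{-1/4})\ge1-\delta$ whenever $n_L\ge N$ and $n_l\le\kappa n_{l-1}$ for $1\le l\le L$.
\end{theorem}

This supplement is proved in Appendix~\ref{app:comp}. Theorem~\ref{thm:main} does not depend on it.

\section{Conclusions}

The linearized AT dynamics of \citet{fu2024} is AT for the joint Taylor expansion of the network in parameter and input. Their theorem therefore reduces to an estimate on a fixed ball and the stability of ordinary differential equations. This route needs fewer assumptions and yields a rate. Like the original theorem, it concerns a fixed horizon, and our constants are not uniform as $T\to\infty$.

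\appendix

\section{A Technical Lemma}

We use Gr\"onwall's inequality in its simplest form: if $a$ is continuous, $\Lambda\ge0$, and $a(t)\le A+\Lambda\int_0^ta$ on $[0,\tau]$, then $a(t)\le Ae^{\Lambda t}$ there. It gives the following textbook comparison, whose constants do not depend on the dimension.

\begin{lemma}[Comparison of flows]\label{lem:ode}
Let $\bar v:[0,\tau]\times\R^k\to\R^k$ be continuous, with $\bar v(t,\cdot)$ $\Lambda$-Lipschitz and $\|\bar v(t,0)\|\le\Lambda$ for all $t$. Put $R=e^{\Lambda\tau}$. Let $v$ be another continuous field with $\|v(t,\xi)-\bar v(t,\xi)\|\le\varepsilon$ for all $t$ and all $\|\xi\|\le R$, where $\varepsilon\tau R<1$. Then maximal solutions of $\partial_t\xi_t=v(t,\xi_t)$ and $\partial_t\bar\xi_t=\bar v(t,\bar\xi_t)$ started at $0$ exist on $[0,\tau]$ and satisfy
\[
\|\xi_t\|<R,\qquad\|\xi_t-\bar\xi_t\|\le\varepsilon\tau R .
\]
\end{lemma}

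\begin{proof}
We have $1+\|\bar\xi_t\|\le1+\Lambda\int_0^t(1+\|\bar\xi_r\|)\,\mathrm dr$, so $\bar\xi$ exists on $[0,\tau]$ and $\|\bar\xi_t\|\le R-1$. Up to the first time that $\|\xi_t\|=R$,
\[
\|\xi_t-\bar\xi_t\|\le\varepsilon\tau+\Lambda\int_0^t\|\xi_r-\bar\xi_r\|\,\mathrm dr .
\]
Hence $\|\xi_t-\bar\xi_t\|\le\varepsilon\tau R<1$, which gives $\|\xi_t\|<R$. So $\|\xi_t\|$ never reaches $R$, and $\xi$ exists on all of $[0,\tau]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof Skeleton}

Lemma~\ref{lem:init} gives three bounds on the initialization, and everything after it is deterministic. Lemma~\ref{lem:flat} shows that $F_i$ and $\bar F_i$ are close on fixed balls. We then apply Lemma~\ref{lem:ode} to the attack and to the training flow.

Throughout, $\delta$ is fixed and $\gamma\le1$. Note that $n_l^{-1/2}\le\gamma^2\le\gamma$ for $0\le l\le L$. Constants in $O(\cdot)$ are deterministic. They may depend on $\delta$, on the fixed data $L,M,c,K,\phi(0),\sigma_W,\sigma_b,S,T,\eta_i,g_i(0)$, and on the radius of the ball under discussion. They never depend on the widths or on $t$.

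\subsection{Bounds at Initialization}

A subscript $0$ on $W^{(l)}$ or $h^{(l)}$ denotes its value at $(\theta_0,x_i)$.

\begin{lemma}\label{lem:init}
There is $B\ge1$, independent of the widths, such that with probability at least $1-\delta$ the following hold for all $0\le l\le L$ and $1\le i\le M+1$:
\begin{itemize}
\item[(a)] $\|\phi_l(h_0^{(l)})\|\le B\sqrt{n_l}$ and $\|f_0(x_i)\|\le B$;
\item[(b)] $\|W_0^{(l+1)}\|\le B\sqrt{n_l}$;
\item[(c)] $\max_j\|W_0^{(l+1)}e_j\|\le B\gamma\sqrt{n_l}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q_l=\E\|\phi_l(h_0^{(l)})\|^2/n_l$, so that $q_0\le K^2$. Independence of the layers and the bound $|\phi(a)|\le|\phi(0)|+K|a|$ give
\[
\E\|h_0^{(l+1)}\|^2/n_{l+1}=\sigma_W^2q_l+\sigma_b^2,\qquad
q_{l+1}\le2\phi(0)^2+2K^2(\sigma_W^2q_l+\sigma_b^2),
\]
the latter for $l<L$. Thus all $q_l$ and $\E\|f_0(x_i)\|^2$ are $O(1)$.

Next, let $W=W_0^{(l+1)}$, of size $m\times n$ with $m=n_{l+1}$ and $n=n_l$. The matrix $WW^T/n$ has mean $\sigma_W^2I$. Its entries have variance $2\sigma_W^4/n$ on the diagonal and $\sigma_W^4/n$ off it. Each $\|We_j\|^2$ is $\sigma_W^2$ times a $\chi^2_m$ variable. Therefore
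\[
\E\Big\|\frac{WW^T}{n}-\sigma_W^2I\Big\|_F^2=\sigma_W^4\frac{m(m+1)}{n},\qquad
\E\sum_{j=1}^n\frac{\|We_j\|^4}{n^2}=\sigma_W^4\frac{m(m+2)}{n}.
\]
Both are at most $3\sigma_W^4\gamma^4$. The first gives $\E\|W\|^2/n=O(1)$, and the second gives $\E\max_j\|We_j\|^4/n^2=O(\gamma^4)$. Markov's inequality and a union bound over $l$ and $i$ yield (a)--(c).
\end{proof}

\subsection{The Network on a Fixed Ball}

From now on, fix an initialization satisfying (a)--(c).

\begin{lemma}[Joint linearization]\label{lem:flat}
For $1\le i\le M+1$ we have $\|F_i(0)\|+\|\partial F_i(0)\|=O(1)$. For each fixed $R$, uniformly over $\|z\|\le R$,
\[
\|\partial F_i(z)-\partial F_i(0)\|=O(\gamma),\qquad\|F_i(z)-\bar F_i(z)\|=O(\gamma).
\]
\end{lemma}

\begin{proof}
Evaluate Eq.~\eqref{eq:net} at $(\theta_0,x_i)+z$ and view every quantity as a function of $z$. A dot denotes the derivative in a fixed unit direction, and $\Delta$ denotes the value at $z$ minus the value at $0$. Thus $\dot W^{(l)}$, $\dot b^{(l)}$ and $\dot h^{(0)}$ do not depend on $z$ and have norm at most $1$. We show by induction on $l$ that, uniformly over the ball and the direction,
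\begin{equation}\label{eq:ind}
\|\dot h^{(l)}\|=O(1),\qquad\|\Delta\dot h^{(l)}\|=O(\gamma).
\end{equation}
This is clear for $l=0$. Assume it for some $l\le L$, and abbreviate $h=h^{(l)}$, $\psi=\phi_l$, $W=W^{(l+1)}$ and $n=n_l$. Integrating the first bound along the segment from $0$ to $z$ gives $\|\Delta h\|=O(1)$. Since $\psi$ and $\psi'$ are $K$-Lipschitz, $\|\Delta\psi(h)\|$ and $\|\Delta\psi'(h)\|$ are $O(1)$ too. By the chain rule,
\[
\dot h^{(l+1)}=\frac1{\sqrt n}\Big[\dot W\psi(h)+W\big(\psi'(h)\odot\dot h\big)\Big]+\dot b^{(l+1)} .
\]
By (a) and (b), $\|\psi(h)\|\le B\sqrt n+O(1)$ and $\|W\|\le B\sqrt n+R$. Hence $\|\dot h^{(l+1)}\|=O(1)$. Subtracting the same formula at $z=0$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
\Delta\dot h^{(l+1)}
={}&\frac1{\sqrt n}\Big[\dot W\,\Delta\psi(h)+\Delta W\big(\psi'(h)\odot\dot h\big)\Big]\\
&+\frac{W_0}{\sqrt n}\big(\psi'(h_0)\odot\Delta\dot h\big)
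+\frac{W_0}{\sqrt n}\big(\Delta\psi'(h)\odot\dot h\big).
\end{aligned}
\end{equation}
The square bracket is $O(1)$, so the first term is $O(n^{-1/2})=O(\gamma)$. The second term is $O(\gamma)$ by (b) and the induction hypothesis. For the third, the triangle and Cauchy--Schwarz inequalities give, for any matrix $A$ and vectors $\alpha,\beta$,
\begin{equation}\label{eq:col}
\|A(\alpha\odot\beta)\|\le\sum_j|\alpha_j\beta_j|\,\|Ae_j\|\le\|\alpha\|\,\|\beta\|\max_j\|Ae_j\| .
\end{equation}
So the third term is $O(\gamma)$ by (c), which closes the induction.

At $l=L+1$, Eq.~\eqref{eq:ind} gives both claims about $\partial F_i$. Integrating $\partial F_i-\partial F_i(0)$ along the segment from $0$ to $z$ bounds $F_i-\bar F_i$, and (a) bounds $F_i(0)$.
\end{proof}

\subsection{Comparison of the Two Dynamics}\label{app:dyn}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
\[
\nabla\ell_i(z)=\partial F_i(z)^Tg_i(F_i(z)),\qquad\nabla\bar\ell_i(z)=\partial F_i(0)^Tg_i(\bar F_i(z)).
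\]
Since $g_i$ is Lipschitz and $\bar F_i$ is affine, Lemma~\ref{lem:flat} gives two facts:
\begin{itemize}
\item[(i)] $\nabla\bar\ell_i$ is $O(1)$-Lipschitz on the whole space, and $\|\nabla\bar\ell_i(0)\|=O(1)$;
\item[(ii)] $\|\nabla\ell_i-\nabla\bar\ell_i\|=O(\gamma)$ on each fixed ball about $0$.
\end{itemize}

\textbf{Stage 1: The linearized field.}
By (i) and the boundedness of $\eta_i$, the attack field $\eta_i(t)\nabla_u\bar\ell_i(w,u)$ is $O(1)$-Lipschitz in $(w,u)$ and is $O(1)$ at the origin. Gr\"onwall's inequality on $[0,S]$ gives, for all $w,w'$,
\[
\|\bar U_i(t,0)\|=O(1),\qquad\|\bar U_i(t,w)-\bar U_i(t,w')\|=O(\|w-w'\|).
\]
By (i) and Eq.~\eqref{eq:UV}, there is thus a constant $\Lambda_1$ such that $\bar V(t,\cdot)$ is $\Lambda_1$-Lipschitz and $\|\bar V(t,0)\|\le\Lambda_1$. Put $R_1=e^{\Lambda_1T}$.

\textbf{Stage 2: The attack.}
Let $t\in[0,T]$ and $\|w\|\le R_1$. By (i), there is a constant $\Lambda_2$, independent of $t$ and $w$, such that the field $u\mapsto\eta_i(t)\nabla_u\bar\ell_i(w,u)$ is $\Lambda_2$-Lipschitz and has norm at most $\Lambda_2$ at $u=0$. Put $R_2=e^{\Lambda_2S}$. By (ii) on the ball of radius $R_1+R_2$, the true attack field differs from this one by $O(\gamma)$ for $\|u\|\le R_2$. Once $\gamma$ is below a suitable constant, Lemma~\ref{lem:ode} gives
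\[
\|U_i(t,w)\|<R_2,\qquad\|U_i(t,w)-\bar U_i(t,w)\|=O(\gamma).
\]
Using (ii) and (i) again, we obtain, uniformly over $t\in[0,T]$ and $\|w\|\le R_1$,
\[
\|V(t,w)-\bar V(t,w)\|
\le\sum_{i=1}^M\Big(\|(\nabla\ell_i-\nabla\bar\ell_i)(w,U_i)\|+\|\nabla\bar\ell_i(w,U_i)-\nabla\bar\ell_i(w,\bar U_i)\|\Big)=O(\gamma).
\]

\textbf{Stage 3: The training flow.}
By Stages 1 and 2, Lemma~\ref{lem:ode} applies to Eq.~\eqref{eq:two} once $\gamma$ is at most a suitable constant $\gamma_0$. Both solutions exist on $[0,T]$, with $\|w_t\|<R_1$ and $\|w_t-\bar w_t\|=O(\gamma)$. Since $f_t(x)=F_{M+1}(w_t,0)$ and $f_t^{\lin}(x)=\bar F_{M+1}(\bar w_t,0)$, Lemma~\ref{lem:flat} gives
\[
\|f_t(x)-f_t^{\lin}(x)\|\le\|(F_{M+1}-\bar F_{M+1})(w_t,0)\|+\|\partial F_{M+1}(0)\|\,\|w_t-\bar w_t\|=O(\gamma)
\]
uniformly in $t$. This proves Eq.~\eqref{eq:rate}.

Finally, each ratio $n_{l+1}^2/n_l$ tends to zero when $n_l\to\infty$ with $n_{l+1}$ fixed. Hence $\gamma\le\min(\gamma_0,\varepsilon/C)$ eventually in the sequential limit, and the iterated upper limit of $\mathbb P(\err>\varepsilon)$ is at most $\delta$. As $\delta$ was arbitrary, Eq.~\eqref{eq:seq} follows.
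\end{proof}

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

For comparable widths, the columns of a single normalized layer need not be short. We show that they become short after being propagated to the output.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Now set $\gamma=n_L^{-1/4}$, take $n_L\ge c$, and let constants depend also on $\kappa$. Since $n_l\ge\kappa^{-L}n_L$, we have $n_l^{-1/2}=O(\gamma)$ for $0\le l\le L$. The three stages in Appendix~\ref{app:dyn} use only the conclusion of Lemma~\ref{lem:flat}, so it suffices to establish that conclusion with probability at least $1-\delta$.

The proof of Lemma~\ref{lem:init}(a) used no relation between the widths. For (b), we use the following standard bound: an $m\times n$ matrix of independent standard Gaussians has norm at most $\sqrt m+\sqrt n+r$ with probability at least $1-2e^{-r^2/2}$, for every $r\ge0$ \citep[Corollary~5.35]{vershynin2010}. As $n_{l+1}\le\kappa n_l$, there is a constant $B\ge1$ for which (a) and (b) hold with probability at least $1-\delta/2$.

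For each input $x_i$, define backward Jacobians at initialization by
\[
P_{L+1}=I_c,\qquad Q_l=\frac{P_{l+1}W_0^{(l+1)}}{\sqrt{n_l}},\qquad P_l=Q_l\,\diag\big(\phi_l'(h_0^{(l)})\big)\qquad(0\le l\le L).
\]
Then $Q_l=n_L^{-1/2}W_0^{(L+1)}H_l$, where $H_l$ has $n_L$ rows and depends only on the first $L$ layers. Conditionally on these layers, $Q_le_j$ is a centered Gaussian vector with covariance $\sigma_W^2n_L^{-1}\|H_le_j\|^2I_c$. Also, $\sum_j\|H_le_j\|^4\le\|H_l\|^2\|H_l\|_F^2\le n_L\|H_l\|^4$. Therefore
\[
\E\Big[\sum_j\|Q_le_j\|^4\ \Big|\ \text{first $L$ layers}\Big]\le c(c+2)\,\sigma_W^4\,\|H_l\|^4\,\gamma^4 .
\]
When the first $L$ weight matrices satisfy (b), $\|H_l\|\le(KB)^L$. Apply Markov's inequality conditionally, with a union bound over $l$ and $i$. With probability at least $1-\delta$, we then have (a), (b) and
\[
\max_j\|Q_le_j\|=O(\gamma)\qquad\text{for all $l$ and $i$}.
\]

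Work on this event, in the notation of the proof of Lemma~\ref{lem:flat}. The $O(1)$ bounds on $\dot h^{(l)}$, on $\Delta\phi_l'(h^{(l)})$ and on the square bracket in Eq.~\eqref{eq:key} used only (a) and (b), so they still hold. By (b), $\|P_{l+1}\|=O(1)$. Multiplying Eq.~\eqref{eq:key} by $P_{l+1}$ and applying Eq.~\eqref{eq:col} to $Q_l$ gives
\[
P_{l+1}\Delta\dot h^{(l+1)}-P_l\Delta\dot h^{(l)}
=O(n_l^{-1/2})+Q_l\big(\Delta\phi_l'(h^{(l)})\odot\dot h^{(l)}\big)=O(\gamma).
\]
Summing over $0\le l\le L$ and using $\Delta\dot h^{(0)}=0$ yields $\|\Delta\dot h^{(L+1)}\|=O(\gamma)$. Thus Eq.~\eqref{eq:ind} holds at $l=L+1$, and the conclusion of Lemma~\ref{lem:flat} follows as before.
\end{proof}

\end{document}
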